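# Doubly Exponentially Small Gaps in Constrained Maximum Entropy Contiguous Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contiguous aggregation of a probability distribution $p$ is obtained by adding up runs of consecutive probabilities. Bruno and Vaccaro posed the problem of finding the contiguous aggregation of largest entropy within a budget $R$. For $H(p)>R$, their Min-Min algorithm leaves at most about $2^{1-R}$ bits of the budget unused. We show that the optimum leaves doubly exponentially little unused once the source has one bit to spare. For every $c<1/7$ and all large enough $R$, every $p$ with $H(p)\ge R+1$ has a contiguous aggregation with entropy in $[R-\exp(-2^{cR}),R]$. The exponent $c$ cannot exceed $1/2$, even without contiguity. We prove corresponding bounds for every slack between $2^{-R}$ and $1$. For large $R\le H(p)-1$, we also give a randomized algorithm that comes within $2^{-R^2/200}$ of the budget using $O(n\log n)$ expected real-number operations, where $n$ is the alphabet size.

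## I. Introduction

Let $p=(p_1,\dots,p_n)$ be a probability distribution, with Shannon entropy $H(p)$ in bits. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Splitting $\{1,\dots,n\}$ into runs of consecutive indices, and summing $p$ over each run, produces a *contiguous aggregation* of $p$. These form the set $CA(p)$. Bruno and Vaccaro [1] introduced the quantity
$$OPT(p,R)=\max\{H(q): q\in CA(p),\ H(q)\le R\}.$$
Their approximation guarantees all rest on comparing a solution with the upper bound $OPT(p,R)\le R$. We ask how accurate this upper bound is. For a slack $\Delta>0$, define the worst-case gap, over all finite alphabets, as
$$G(R,\Delta)=\sup\{R-OPT(p,R): H(p)\ge R+\Delta\}.$$
The analysis in [1] gives $G(R,\Delta)=O(2^{-R})$.

### A. Our Results

Let $R\ge1$ and $2^{-R}\le\Delta\le1$, and put $K=\Delta2^R$. In Sections V and VI we prove that, for every $0<c<1/7$,
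$$2^{-R}e^{-C\sqrt K}\ \le\ G(R,\Delta)\ \le\ C_c\,2^{-R}e^{-K^c},\tag{1}$$
where $C$ is absolute and $C_c$ depends only on $c$. Thus the order $2^{-R}$ is correct only when $K$ is bounded. With one bit of slack,
$$\frac17\le\liminf_{R\to\infty}\frac{\log\log (1/G(R,1))}{R}\le\limsup_{R\to\infty}\frac{\log\log(1/G(R,1))}{R}\le\frac12 .$$
The upper bound in (1) needs no assumption on the sizes, the order or the arithmetic nature of the $p_i$.

In Section VII we give a randomized algorithm for large $R\le H(p)-1$. For any $\exp(-2^{R/100})\le\epsilon\le1$, it finds $q\in CA(p)$ with $R-\epsilon\le H(q)\le R$. Its expected number of real-number operations is
$$O\big((1+2^{-R/2}\epsilon^{-100/R})\,n\log n\big).$$
So the exponent of $1/\epsilon$ tends to zero as the rate grows. At the $O(n\log n)$ cost of Min-Min [1], the error falls from about $2^{1-R}$ to $2^{-R^2/200}$.

The main difficulty is that the many available entropies might all lie close to an arithmetic progression. We exclude this in Section IV, by a determinant inequality for integer matrices.

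## II. Motivations and Related Work

A contiguous aggregation is the output distribution of a scalar quantizer with interval cells. Bound (1) therefore says how finely the rate of such a quantizer can be tuned without randomization or time sharing. Muresan and Effros [5] design these quantizers by Lagrangian methods, and Cicalese and Vaccaro [4] maximize the entropy for a prescribed number of cells.

The problem without contiguity is studied in [2], [3], and is related to the deterministic information bottleneck [6]. Ebrahimi, Chen and Khisti [3] maximize $I(X;T)$ over randomized encoders with $H(T)\le R$. They show that the value $R$ is attained only by deterministic encoders. They also give a deterministic encoder that loses at most the binary entropy of the second largest probability. By (1), for large $R\le H(X)-1$, deterministic encoders lose at most $\exp(-2^{cR})$, even if their cells must be intervals in a prescribed order. We know of no earlier bound of smaller order than $2^{-R}$ that holds for all such sources.

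Moon and Rosenberg [7] observe that the Shannon entropy takes superpolynomially many values on the partitions of an integer, while the Gini–Simpson index takes only quadratically many. Such counts do not bound the gaps between values.

Our use of determinants is in the tradition of Pisot's Hankel determinant argument (see [8]) and of Bombieri and Pila [9]. Lemma 5 uses the standard Fourier approach to local limit theorems, and Lemma 6 uses the interval algorithm of Han and Hoshi [10]. Our algorithm adapts the list merging of Blum, Kalai and Wasserman [11] and of Wagner [12]. Its accuracy parallels that of Karmarkar and Karp [13] for number partitioning.

## III. Merging Inside and Outside a Segment

We discard zero probabilities and represent $p$ by its *cut points* $P_i=p_1+\dots+p_i$, for $0\le i\le n$. A *segment* is an interval between two cut points, and its mass is its length. A *partition* of a segment divides it at cut points into *cells*. The entropy of the partition is the sum of $\phi(x)=-x\log x$ over the masses of the cells.

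Let $\Sigma(S)$ be the set of entropies of partitions of a segment $S$, and let $H^*(S)=\max\Sigma(S)$. Write $\Sigma(p)=\Sigma([0,1])$. A set is *$\epsilon$-dense* in an interval $I$ if it meets $[z-\epsilon,z]$ for every $z\in I$.

The operation of *$\sigma$-merging* starts from the finest partition. It repeatedly joins two adjacent cells of total mass at most $\sigma$, until no such pair remains. With a stack, this takes linear time. The next lemma is essentially contained in the analysis of Min-Min in [1].

**Lemma 1.** *Joining two cells lowers the entropy by at most their total mass. On a segment of mass $w$, $\sigma$-merging ends with at most $2w/\sigma+1$ cells. Each of them is a single symbol or has mass at most $\sigma$.*

*Proof.* The loss is the total mass times a binary entropy. At the end, any two adjacent cells have total mass greater than $\sigma$. ∎

**Lemma 2.** *Let $S$ have mass $w$, and let $\Sigma(S)$ be $\epsilon$-dense in $[a,b]$, where $b-a\ge\sigma>0$. Then $\Sigma(p)$ is $\epsilon$-dense in*
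$$\big[\log(2/\sigma+3)+a-\phi(w),\ \ H(p)-H^*(S)+b\big].\tag{2}$$
*This interval contains $R$ if $5\le R\le H(p)-1$, $H^*(S)\le1$, $\epsilon\le1$ and $\sigma=2^{4-R}$.*

*Proof.* Apply $\sigma$-merging on each side of $S$. The entropy $O$ of the cells outside $S$ starts at $H(p)-H^*(S)$ and falls in steps of at most $\sigma$. By Lemma 1, it ends with $O+\phi(w)\le\log(2/\sigma+3)$. For $z$ in (2), stop at the first stage with $z-O\ge a$. Then $z-O\in[a,b]$, and we choose a partition of $S$ with entropy in $[z-O-\epsilon,z-O]$.

The last claim follows from $a\le H^*(S)+\epsilon\le2$ and $b\ge0$. ∎

## IV. Cell Entropies Stay Away from Arithmetic Progressions

Call $\lambda\in[0,1]$ *admissible* for column $j$ of a matrix if either $\lambda=0$, or some vector $f$ in the real row space satisfies
$$f_j\ne0\quad\text{and}\quad f_j^2\ge\lambda\sum_{i<j}f_i^2 .$$
Admissibility for rows is defined by transposition.

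**Lemma 3.** *Let $\mathbf N$ be an integer matrix, with admissible numbers $\lambda_j$ for its columns and $\mu_i$ for its rows. Then*
$$\det(\mathbf I+4\mathbf N\mathbf N^{\mathsf T})\ge\prod_j(1+\lambda_j)\prod_i(1+\mu_i).$$

*Proof.* We may assume that $\mathbf N$ has rank $r\ge1$. Let $\mathbf V^{\mathsf T}$ and $\mathbf U^{\mathsf T}$ be the reduced row echelon forms of $\mathbf N$ and $\mathbf N^{\mathsf T}$, without their zero rows. Then $\mathbf N=\mathbf U\mathbf B\mathbf V^{\mathsf T}$, where $\mathbf B$ is the nonsingular submatrix on the pivot rows and columns. The product of the nonzero eigenvalues of $\mathbf N\mathbf N^{\mathsf T}$ is
$$\det(\mathbf U^{\mathsf T}\mathbf U)\,\det(\mathbf B)^2\,\det(\mathbf V^{\mathsf T}\mathbf V),$$
and $\det(\mathbf B)^2\ge1$ by integrality. By symmetry, it suffices to prove $2^r\det(\mathbf V^{\mathsf T}\mathbf V)\ge\prod_j(1+\lambda_j)$.

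Let $v_j$ be the $j$-th row of $\mathbf V$, written as a column vector. Put $\mathbf G_j=\mathbf I+\sum v_iv_i^{\mathsf T}$, with the sum over the nonpivot indices $i<j$. The rank-one update formula gives
$$\det(\mathbf V^{\mathsf T}\mathbf V)=\prod_{j\text{ nonpivot}}\big(1+v_j^{\mathsf T}\mathbf G_j^{-1}v_j\big).$$

Take a nonpivot $j$ with $\lambda_j>0$, and let $f=\mathbf Vz$ witness admissibility. Set to zero the coordinates of $z$ that belong to pivots after $j$. This leaves $f_1,\dots,f_j$ unchanged and gives $z^{\mathsf T}\mathbf G_jz=\sum_{i<j}f_i^2$. Since $f_j=v_j^{\mathsf T}z\neq0$, Cauchy–Schwarz yields $v_j^{\mathsf T}\mathbf G_j^{-1}v_j\ge\lambda_j$. Finally, each of the $r$ pivots has $1+\lambda_j\le2$. ∎

Write $\|x\|$ for the distance from $x$ to the nearest integer. The next lemma is the core of the paper. Note that $T$ is exponentially large in $\sqrt m$.

**Lemma 4.** *For every $\delta\in(1/2,1)$ there are $\beta,\gamma>0$ and a power of two $m_0\ge2$ with the following property. Let $m\ge m_0$ be a power of two, and let $\mathcal A\subset[0,1)$ meet at least $\delta m$ of the slots $[i/m,(i+1)/m)$. Then there are nonempty $X,Y\subset\mathcal A$, of size at most $m$ and with $\max X<\min Y$, such that*
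$$\sum_{x\in X,\,y\in Y}\big\|T\phi(y-x)+f(x)+g(y)\big\|^2\ge\gamma m$$
*for all real functions $f,g$ and all $T$ with $\beta\sqrt m\le\ln T\le2\beta\sqrt m$.*

*Proof.* We round the matrix of these numbers to an integer matrix, and bound the determinant in Lemma 3 from both sides.

Fix $1/2<\delta_1<\delta_2<\delta$ and an integer $s$ with $2^s\ge3/(\delta-\delta_2)$. Put $\eta=(\delta_2-\delta_1)2^{-s}$. Fix $\Lambda>36/(2\delta_1-1)$ so large that $\kappa=e^{-\Lambda}\le\eta$. Then fix $\beta>0$ with $9\beta^2\le\kappa^{\Lambda+1}\eta$. All asymptotic statements refer to $m\to\infty$ and are uniform in $\mathcal A,T,f,g$.

**Step 1: the points.** Call a slot *occupied* if it meets $\mathcal A$. Divide $[0,1)$ into $2^s$ equal blocks. In at least three of them, a fraction at least $\delta_2$ of the slots is occupied.

In the rightmost such block, consider the walk that gains $1-\delta_1$ at each occupied slot and loses $\delta_1$ at each empty one. It starts at $0$ and ends at height at least $\eta m$. Let $b$ be a slot boundary at which it is minimal. Then, for every integer $l\le\eta m$,
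$$\text{at least }\delta_1l\text{ of the first }l\text{ slots to the right of }b\text{ are occupied.}\tag{3}$$
Symmetrically, the leftmost such block gives a point $a$ with the same property toward the left. We have $d=b-a\ge\eta$.

Put $M=dm$ and $\ell=\lfloor\kappa M\rfloor$, and number the slots outward from $b$ and from $a$. In each occupied slot $j\le\ell$ on the right, choose a point $b+dy_j\in\mathcal A$. In each occupied slot $i\le\ell$ on the left, choose a point $a-dx_i\in\mathcal A$. These points form $Y$ and $X$. Thus $(j-1)/M\le y_j\le j/M\le\kappa$, and likewise for $x_i$.

Let $\psi(t)=(1+t)\ln(1+t)$ and $e^\tau=Td/\ln2$, so that $\beta\sqrt m/2\le\tau\le3\beta\sqrt m$. Change the overall sign, absorb the affine terms into $f$ and $g$, and reduce these modulo one. The numbers in the lemma become
$$\mathbf A_{ij}=e^\tau\psi(x_i+y_j)+f_i+g_j,\qquad 0\le f_i,g_j<1 .$$
Choose $\mathbf E$, with entries in $[-1/2,1/2]$, so that $\mathbf A+\mathbf E$ is an integer matrix. We must bound $\|\mathbf E\|_F^2$ from below.

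Order rows and columns by slot number. Let $\mathbf N$ be $\mathbf A+\mathbf E$ bordered by a last row and a last column of ones. Put $D=\lceil\tau/\Lambda\rceil$.

**Step 2: an upper bound for the determinant.** Let $v(x)=x/(1+x)$. From $1+x+y=(1+x)(1+y)(1-v(x)v(y))$ we obtain
$$\psi(x+y)=(1+x+y)\ln\big((1+x)(1+y)\big)-xy+(1+x)(1+y)\sum_{k\ge2}\frac{v(x)^kv(y)^k}{k(k-1)}.$$
The terms before the series have rank at most $5$. The terms $f_i+g_j$ and the border add at most $4$. So, for every $k\ge2$, the matrix $\mathbf N$ lies within Frobenius distance $\|\mathbf E\|_F+4me^{\tau-2\Lambda k}$ of a matrix of rank at most $k+7$.

Hence its singular values satisfy $s_1=O(me^\tau)$ and $s_{k+8}\le m+4me^{\tau-2\Lambda k}$ for $k\ge2$. It follows that
$$\sum_{i\le D+7}\ln(1+4s_i^2)\le\sum_{k\ge1}2\max\{\tau-2\Lambda k,0\}+O(\tau\ln m)\le\frac{\tau^2}{2\Lambda}+O(\tau\ln m).$$
Taking $k=D$, the Eckart–Young theorem gives $\sum_{i>D+7}s_i^2\le(\|\mathbf E\|_F+4me^{-\tau})^2$. Therefore
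$$\ln\det(\mathbf I+4\mathbf N\mathbf N^{\mathsf T})\le\frac{\tau^2}{2\Lambda}+8\|\mathbf E\|_F^2+O(\tau\ln m).\tag{4}$$

**Step 3: vectors in the row space.** There are at least $\ell/2$ points $x_i$, in distinct slots, and $\ell/D\to\infty$. So we can select $D$ of them with consecutive distances at least $\kappa/(3D)$. Let $L_1,\dots,L_D$ be the Lagrange basis polynomials for these nodes. On the complex disk $|z|\le\kappa$,
$$\sum_{i=1}^D\max|L_i|\le\sum_{i=1}^D\frac{(6D)^{D-1}}{(i-1)!\,(D-i)!}=\frac{(12D)^{D-1}}{(D-1)!}\le e^{4D}.$$
Let $c_{ki}$ be the coefficient of $z^k$ in $L_i$. Cauchy's estimate gives $\sum_i|c_{ki}|\le e^{4D}\kappa^{-k}$. Applied to the values at the nodes, the weights $c_{ki}$ extract the $k$-th coefficient of any polynomial of degree less than $D$.

For $k\ge2$, the coefficient of $x^k$ in $\psi(x+y)$ is $(-1)^k(1+y)^{1-k}/(k(k-1))$. The terms of degree at least $D$ total at most $\kappa^D\le e^{-\tau}$. So, for $2\le k<D$, combining the selected rows with the weights $c_{ki}$ gives, in column $j$,
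$$\frac{(-1)^ke^\tau}{k(k-1)}(1+y_j)^{1-k}+(\text{a constant independent of }j),$$
with error at most $2e^{4D}\kappa^{-k}$. The row of ones removes the constant.

Consequently, for $0\le k\le D-2$, the row space of $\mathbf N$ contains a vector whose entries outside the border equal $(1+y_j)^{-k}$, up to an error of at most
$$2D^2e^{4D-\tau}\kappa^{-k-1}.\tag{5}$$

**Step 4: admissible numbers.** Take an occupied $j$ with $\kappa^\Lambda M\le j\le\ell$. Put
$$t=j/M,\qquad r=\Big\lfloor\frac{(1-7/\Lambda)\,\tau}{\ln(1/(\kappa t))}\Big\rfloor .$$
Then $r\to\infty$ and $r\le D/2$. By the choice of $\beta$, also $r^2\le\tau^2\le\kappa j$.

Let $\mathcal L_k$ be the Legendre polynomials shifted to $[0,1]$. We use the following standard facts [14]:
$$\mathcal L_k(1)=1,\qquad\int_0^1\mathcal L_k^2=\frac1{2k+1},\qquad\int_0^1(\mathcal L_k')^2=2k(k+1).$$
Also, the absolute values of the coefficients of $\mathcal L_k$ sum to at most $6^k$.

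Put $\Pi=\sum_{k<r}(2k+1)\mathcal L_k$. By orthogonality, $\Pi(1)=\int_0^1\Pi^2=r^2$. By the triangle inequality, $\|\Pi'\|_{L^2}\le\sqrt2\,r^3$. So the total variation of $\Pi^2$ on $[0,1]$ is at most $2\|\Pi\|_{L^2}\|\Pi'\|_{L^2}\le3r^4$.

Define $F(y)=\Pi(v(y)/v(y_j))$, so that $F(y_j)=r^2$. Compare each $F(y_i)^2$ with the average of $F^2$ over its slot, and use $dy/dv=(1+y)^2$. This gives
$$\sum_{i<j}F(y_i)^2\le M\int_0^{y_j}F^2+3r^4\le(1+\kappa)^2jr^2+3r^4\le(1+6\kappa)jr^2.\tag{6}$$

Since $v(y)=1-(1+y)^{-1}$ and $v(y_j)\ge t/2$, the function $F$ is a polynomial of degree less than $r$ in $(1+y)^{-1}$. The absolute values of its coefficients sum to at most $r^2(24/t)^r$. By (5), the row space contains a vector that approximates every $F(y_i)$ to within
$$2r^2D^2\,24^re^{4D-\tau}(\kappa t)^{-r}\le2D^4e^{6D-7\tau/\Lambda}=o(1/m).$$
Together with (6), this shows that $\lambda_j=(1-7\kappa)r^2/j\le\kappa$ is admissible for column $j$. Moreover,
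$$\ln(1+\lambda_j)\ge(1-15/\Lambda)\,\tau^2\omega(j),\qquad\text{where }\ \omega(j)=\frac1{j\ln^2(M/(\kappa j))}.$$
For all other columns take $\lambda_j=0$.

**Step 5: comparison.** The function $\omega$ decreases on $(0,\kappa M]$ and has antiderivative $1/\ln(M/(\kappa j))$. By (3) and summation by parts,
$$\sum_{j\le\ell\text{ occupied}}\omega(j)\ge\delta_1\sum_{j\le\ell}\omega(j)\ge\frac{\delta_1}{2\Lambda}-o(1).$$
The indices $j<\kappa^\Lambda M$ contribute at most $\Lambda^{-2}$. Hence
$$\sum_j\ln(1+\lambda_j)\ge\Big(\delta_1-\frac{18}\Lambda\Big)\frac{\tau^2}{2\Lambda}.$$
Steps 3 and 4 apply equally to the transpose, and give the same bound for the rows. Lemma 3 and (4) now yield
$$8\|\mathbf E\|_F^2\ge\Big(2\delta_1-1-\frac{36}\Lambda\Big)\frac{\tau^2}{2\Lambda}-O(\tau\ln m).$$
The coefficient is positive and $\tau^2\ge\beta^2m/4$. This proves the lemma. ∎

## V. The Upper Bound on the Gap

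Fix $0<c<1/7$. Choose $1/2<\delta<\theta<1$ with
$$3c+\frac{2c}{1-\theta}<1,\tag{7}$$
and take $\beta,\gamma,m_0$ from Lemma 4. For $R$ large in terms of these constants, put
$$\tau=2^{cR},\qquad\epsilon_0=e^{-\tau},\qquad\sigma=2^{4-R}.$$
Let $m$ be the least power of two with $2\beta\sqrt m\ge3\tau$, and let $N=\lceil\tau m\log m/\gamma\rceil$. Thus $m=\Theta(\tau^2)$ and $N=O(\tau^3\log\tau)$.

A half-open dyadic interval is *rich* if at least $\delta m$ of its $m$ equal subintervals contain a cut point. Its *span* is the segment from its first cut point to its last. A *group* is a set of $N$ rich intervals of the same length.

**Lemma 5.** *There are constants $T_0,C_0\ge1$, depending only on $\delta$, with the following property. Each rich interval $J$ has a random partition of its span into at most three cells, with entropy $Z_J$. For any group of intervals of length $u$, draw these partitions independently. Let $\xi$ be an independent sum of three independent uniform variables on $[0,\epsilon_0/3]$. Then $W=\xi+u^{-1}\sum_JZ_J$ satisfies:*

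1. *$W$ lies in a fixed interval of length $3N$ and has a $C_0$-Lipschitz density on $\mathbb R$.*
2. *The density of $T_0W\bmod1$ differs from $1$ by at most $e^{-2\tau}$.*

*Proof.* Rescale $J$ to $[0,1)$. For each power of two $m'\in[m_0,m]$, the cut points meet at least $\delta m'$ of the $m'$ slots. So Lemma 4 supplies sets $X_{m'},Y_{m'}$. Choose $m'$ uniformly, choose $(x,y)$ uniformly in $X_{m'}\times Y_{m'}$, and cut the span at $x$ and $y$. In the rescaled coordinates, $Z_J/u$ equals $\phi(y-x)$ plus a function of $x$ plus a function of $y$.

Put $T_0=e^{\beta\sqrt{m_0}}$ and $T_1=e^{3\tau}$. Every $T\in[T_0,T_1]$ lies in the range covered by Lemma 4 for some $m'$. Choose a real $\vartheta$ with
$$|\mathbb Ee^{2\pi iTZ_J/u}|=\mathbb E\cos2\pi(TZ_J/u-\vartheta).$$
Since $1-\cos2\pi z\ge8\|z\|^2$, Lemma 4 bounds this quantity by $1-8\gamma/(m\log m)$. So the characteristic function $\chi(T)=\mathbb Ee^{2\pi iTW}$ satisfies
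$$|\chi(T)|\le e^{-8\tau}\quad(T_0\le|T|\le T_1),\qquad|\chi(T)|\le(|T|\epsilon_0)^{-3}\quad(T\neq0).$$
The second bound comes from $\xi$.

By Fourier inversion, the derivative of the density is bounded by $2\pi\int|T\chi(T)|\,dT\le4\pi(T_0^2+2)$. Each $Z_J$ varies by at most $u\log3$, which gives the claim about the range. Finally, $\sum_{k\ne0}|\chi(kT_0)|=O(e^{-3\tau})$, which gives the second assertion. ∎

Next we show that large entropy alone forces either many rich intervals or many extremely small merges.

**Lemma 6.** *Let $R+1\le H(p)\le R+2$, and let $N_1\ge1$ satisfy*
$$\log N_1+\frac{\log m}{1-\theta}\le R-3\log R .$$
*There is a segment $S$ with $H^*(S)\le1$ for which one of the following holds.*

- *(a) $\epsilon_0$-merging in $S$ loses at least $\sigma$. In particular, $\Sigma(S)$ is $\epsilon_0$-dense in $[H^*(S)-\sigma,H^*(S)]$.*
- *(b) For some $u\ge1/(\tau n)$, the segment $S$ contains at least $\max\{N_1,1/(R^2\tau u)\}$ rich intervals of length $u$.*

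*Proof.* Divide $[0,1]$ greedily into segments with $H^*\le1$. Any two consecutive ones have total $H^*$ greater than $1$, so there are at most $3R$ of them. Apply $\epsilon_0$-merging in each. If (a) fails for all of them, the result $p'$ has $H(p')\ge R+1-3R\sigma\ge R$ and at most $3/\epsilon_0$ cells.

Let $n_t$ count the dyadic intervals of length $2^{-t}$ in $[0,1)$ that contain a cut point of $p'$, and put $\nu_t=2^{-t}n_t$. Then $n_t$ is nondecreasing, $\nu_t$ is nonincreasing, and $n_t\le\min\{n,3/\epsilon_0\}$.

As in [10], read the binary digits of a uniform point until their dyadic interval contains no cut point of $p'$. The string read determines the cell of $p'$ containing the point. Its entropy equals its expected length, so
$$R\le H(p')\le\sum_{t\ge0}\nu_t.\tag{8}$$

Put $L=\log m$. We claim that some $t$ satisfies
$$n_t\ge R^2N_1,\qquad\nu_t\ge1/\tau,\qquad\nu_{t+L}\ge\theta\nu_t.\tag{9}$$
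Suppose not. The levels with $n_t<R^2N_1$ contribute at most $\log(R^2N_1)+3$ to (8). Let $V$ be the contribution of all later levels. Those with $\nu_t<1/\tau$ contribute at most $\sum_t\min\{1/\tau,3e^\tau2^{-t}\}=O(1)$. Each of the others has $\nu_{t+L}<\theta\nu_t$. Hence
$$V\le L+\sum_{t:\,n_t\ge R^2N_1}\nu_{t+L}\le L+\theta V+O(1).$$
The sum in (8) is then at most $R-\log R+O(1)$, a contradiction.

Take $t$ as in (9), and put $u=2^{-t}\ge1/(\tau n)$. Since $n_{t+L}\ge\theta mn_t$, at least $(\theta-\delta)n_t$ intervals of length $u$ are rich. All but at most $3R$ of them lie inside one of our segments. Some segment therefore contains at least $n_t/R^2$ of them, which gives (b). ∎

**Proposition 1.** *For every $0<c<1/7$ and all sufficiently large $R$, every $p$ with $H(p)\ge R+1$ satisfies $R-OPT(p,R)\le\exp(-2^{cR})$.*

*Proof.* Each merge loses at most one bit, so we may assume $H(p)\le R+2$. By (7), Lemma 6 applies with $N_1=N$. In case (a), Lemma 2 finishes the proof.

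In case (b), form at least $1/(2R^2\tau uN)$ disjoint groups inside $S$. For each group, the density of $W$ is at least $1/(3N)$ somewhere. It is therefore positive on an interval of length $1/(3C_0N)$. Since $0\le\xi\le\epsilon_0$, the possible values of $\sum_JZ_J$ are $u\epsilon_0$-dense in an interval of length $u/(3C_0N)$.

The groups can be partitioned independently of one another, and we leave the rest of $S$ unmerged. Both the errors and the interval lengths add, and there are at most $1/u$ groups. So $\Sigma(S)$ is $\epsilon_0$-dense in an interval of length at least
$$\frac1{6C_0R^2\tau N^2}\ge\frac{2^{-7cR}}{R^{O(1)}}\ge\sigma .$$
Lemma 2 again finishes the proof. ∎

**Theorem 1.** *For every $0<c<1/7$ there is a constant $C_c$ with the following property. If $R\ge1$, $2^{-R}\le\Delta\le1$ and $H(p)\ge R+\Delta$, then, with $K=\Delta2^R$,*
$$R-OPT(p,R)\le C_c\,2^{-R}\exp(-K^c).$$

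*Proof.* By Lemma 1, $2^{2-R}$-merging reaches entropy at most $R$ in steps of at most $2^{2-R}$. This settles the case of bounded $K$.

Now let $K$ be large, fix $c<c'<1/7$, and put $h=\log K-6$. Applying $\Delta$-merging to $p$ gives at most $3/\Delta$ cells. For each such cell $S$, let $w_S$ be its mass and $H_S$ the entropy of $p$ conditioned on $S$. The chain rule gives
$$\sum_Sw_SH_S\ge R-\log(3/\Delta)\ge\log K-2 .$$
Thus $\sum_Sw_S(H_S-1-h)\ge3$, and some cell has $w_S(H_S-1-h)\ge\Delta$. This cell is not a single symbol, so $w=w_S\le\Delta$.

Apply Proposition 1, with exponent $c'$, to the conditional distribution at every rate in $[h,H_S-1]$. It shows that $\Sigma(S)$ is $\Delta\exp(-2^{c'h})$-dense in
$$[\phi(w)+wh,\ \phi(w)+w(H_S-1)].$$
This interval has length at least $\Delta$. By Lemma 2, $\Sigma(p)$ is equally dense in $[\log(5/\Delta)+h,\ H(p)-\Delta]$, which contains $R$. The gap is therefore at most $2^{-R}K\exp(-(K/64)^{c'})$. For large $K$, this is at most $2^{-R}\exp(-K^c)$. ∎

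**Remark 1.** The result depends on the particular function $x\log x$. For the uniform distribution on $n$ symbols, $\sum_iq_i^2$ is always a multiple of $n^{-2}$. So the Rényi entropy of order two takes only $O(n)$ values in $[\log n-2,\log n-1]$. For that entropy, gaps of order $2^{-R}$ persist with a full bit of slack.

## VI. A Lower Bound on the Gap

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $R\ge1$ and $2^{-R}\le\Delta\le1$, with $K=\Delta2^R$, there is a distribution $p$ with $H(p)\ge R+\Delta$ such that every aggregation $q$ of $p$, contiguous or not, satisfies*
$$|H(q)-R|\ge2^{-R}\exp(-C\sqrt K).$$

*Proof.* Put $k=\lceil2^{R+\Delta}\rceil$. For $0<y<1$, let $p$ be proportional to $(1,\dots,1,y)$, with $k$ ones. Then $H(p)\ge\log k\ge R+\Delta$. We also have $k+1\le3\cdot2^R$ and $\log(k+1)-R\le4\Delta$.

Suppose that an aggregation joins the last symbol to $j$ others, and that its remaining classes have sizes $k_1,k_2,\dots$. The function $F(y)=(k+y)(H(q)-R)$ equals
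$$(k+y)\big(\log(k+y)-R\big)-(j+y)\log(j+y)-\sum_ik_i\log k_i .$$
The first term is at most $12K$. If $|F(y)|<1$ for some $y$, then $j<k$ and
$$j+\sum_{k_i\ge2}k_i\le14K.$$
An integer $s\geq 1$ has at most $e^{\pi\sqrt{2s/3}}$ partitions [15]. So only $e^{O(\sqrt K)}$ distinct functions $F$ need be considered.

Each of them satisfies
$$F''(y)=\frac1{\ln2}\Big(\frac1{k+y}-\frac1{j+y}\Big)\le-\frac1{(j+2)^2}\le-\frac1{(16K)^2}.$$
Hence $\{y:|F(y)|\le\eta\}$ has measure $O(K\sqrt\eta)$. Take $\eta=e^{-C'\sqrt K}$ with $C'$ large. The union of these sets has measure less than one, and any $y$ outside it gives $|H(q)-R|\ge\eta/(3\cdot2^R)$ for all $q$. ∎

## VII. An Efficient Randomized Algorithm

We charge unit cost for real arithmetic, comparisons, logarithms, exponentials and uniform random numbers. Integer parts are taken only of numbers of size $(n/\epsilon)^{O(1)}$.

**Theorem 3.** *There are an absolute constant $R_0$ and a randomized algorithm with the following property. Given $p$, a budget $R_0\le R\le H(p)-1$ and an accuracy $\exp(-2^{R/100})\le\epsilon\le1$, it returns $q\in CA(p)$ with $R-\epsilon\le H(q)\le R$. Its expected number of operations is*
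$$O\big((1+2^{-R/2}\epsilon^{-100/R})\,n\log n\big).$$
*For $\epsilon=2^{-R^2/200}$, this is $O(n\log n)$.*

*Proof.* Use Section V with $c=1/99$, $\delta=2/3$ and $\theta=3/4$. Put $k=\lceil R/100\rceil$, $B=2^k\le\tau$ and $A=3BN\le\tau^5$. A *team* consists of $B$ disjoint groups. Note that $n\ge2^R$.

> **Algorithm 1: FineTune**
>
> 1. Merge adjacent cells until the entropy is at most $R+2$. Find $S$ as in Lemma 6, with $N_1=BN$.
> 2. Find an interval $I$, of length at least $\sigma$, in which $\Sigma(S)$ is $\epsilon$-dense.
> 3. Merge outside $S$, as in Lemma 2, until the entropy still required lies in $I$.
> 4. Partition $S$ to meet this requirement from below, within $\epsilon$.
> 5. Return the result if its entropy lies in $[R-\epsilon,R]$. Otherwise restart.

Line 1 costs $O(n\log n)$, because only the levels $t\le\log(\tau nm)=O(\log n)$ are needed to test (9). Lines 3 and 5 take linear time, as do Lines 2 and 4 in case (a).

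It remains to implement Lines 2 and 4 in case (b). Step 1 of Lemma 4 constructs the required sets in $O(m)$ time per rich interval, and hence in $O(n)$ time overall. Afterwards, sampling a group costs $O(N)$.

*Finding the interval.* For a team, let $W=W_1+\dots+W_B$ be the sum of its variables from Lemma 5. It lies in a known interval of length $A$, and its density $\rho$ is $C_0$-Lipschitz. Cover this interval by bins of length $\ell=1/(8C_0A)$. Draw $O(A^2\log n)$ samples and take the most frequent bin.

By Chernoff's bound, this bin has probability at least $\ell/(4A)$, except with probability $n^{-2}$. In that event $\rho\ge1/(8A)$ throughout the bin. We show below how to reach any $z$ in its right half, in the sense that the entropies of the team's spans have total in $[u(z-\epsilon),uz]$.

We use $s=\lceil2\sigma/(\ell u)\rceil$ teams. There are enough: at least $\max\{1,1/(R^2\tau uA)\}$ are available, and $R^2\tau A^2\sigma\to0$. Also $s=O(\tau^6n2^{-R})$. Let $I$ be the sum of their half-bins, scaled by $u$ and translated by the entropy of the rest of $S$. The total error is at most $su\epsilon\le\epsilon$.

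*One trial for a target $z$.* Put
$$b=\lceil(\tau^7/\epsilon)^{1/k}\rceil=O(\epsilon^{-100/R}),\qquad Q=b^k,\qquad M=\lceil8\ln(4Bb)\rceil=O(\tau).$$
Let $V_i=\lfloor QT_0W_i\rfloor$ and $z_0=\lfloor QT_0z\rfloor$. Choose $z'$ uniformly in $\{z_0-2B,\dots,z_0-B-1\}$. Choose shifts $a_1,\dots,a_B\in\mathbb Z_Q$ uniformly subject to $\sum a_i\equiv z'$.

At leaf $i$ of a complete binary tree of height $k$, list $BbM$ independent samples of group $i$. Label each by $V_i-a_i\bmod Q$. A node at height $j$ will hold $2^{k-j}bM$ entries, with labels divisible by $b^j$.

To combine two sibling lists of height $j$, divide each into $b$ classes according to the label modulo $b^{j+1}$. Pair the first $2^{k-j-1}M$ entries of each left class with the first $2^{k-j-1}M$ entries of the opposite right class, and add their labels. Abort if a class is too small.

The first entry at the root consists of one sample from each group, with $\sum V_i\equiv z'\pmod Q$. The trial *succeeds* if $\sum V_i=z'$. In that case $z-(2B+1)/Q\le W\le z$. Both $(2B+1)/Q$ and the total added noise are at most $\epsilon/2$, so the target is reached.

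*Probability of success.* Suppose first that each $V_i\bmod Q$ is exactly uniform. Pairing at height $j$ reads only the labels modulo $b^{j+1}$. So, by induction, the labels in each list are independent and uniform among the appropriate multiples. By Chernoff's bound, the trial aborts with probability at most $2Bb\,e^{-M/8}\le1/2$.

The labels are independent of $z'$ and the shifts, and they alone determine the selection. Given $z'$ and no abort, the selected residues are therefore uniform subject to summing to $z'$. The selected samples then follow the product distribution conditioned on $\sum V_i\equiv z'$, an event of probability $1/Q$. Hence the success probability is at least
$$\frac Q{2B}\Pr\Big[z_0-2B\le\sum_iV_i<z_0-B\Big]\ge\frac Q{2B}\Pr\big[z_0-B-1\le QT_0W<z_0-B\big].$$
The last event confines $W$ to an interval of length $1/(QT_0)$ inside the chosen bin. So the bound is $\Omega(1/(AB))$.

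By Lemma 5, the actual residues become exactly uniform after reweighting each sample by a factor $1+O(e^{-2\tau})$. This changes the last probability by a factor $1+o(1)$. A trial draws $B^2bM\le e^\tau$ samples, so its law changes by only $O(e^{-\tau})$ in total variation. The success probability is thus still $\Omega(1/(AB))$.

*Running time.* Run $O(AB\log n)$ trials per team, so that all of them fail with probability at most $n^{-2}$. A trial costs $O(B^2bMN)=O(\tau^7b)$. Including the choice of the bin, a team costs $O(\tau^{15}b\log n)$. All teams together cost $O(\tau^{21}2^{-R}b\,n\log n)$, and $\tau^{21}\le2^{R/2}$. Each pass of Algorithm 1 succeeds with probability at least $1/2$, which proves the theorem. ∎

## VIII. Conclusions and Open Problems

We have shown that, with one bit of slack, the worst-case unused budget is $\exp(-2^{\Theta(R)})$. We have also shown that, at large rates, an error of $2^{-\Omega(R^2)}$ is achievable in $O(n\log n)$ expected real-number operations.

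The exponents $1/7$ and $1/2$ in (1) do not match, and the correct exponent remains open. Our constants are very large, and we have not tried to make the algorithm practical. It is also open whether the doubly exponential accuracy of Proposition 1 can be reached in polynomial time for every source.

## References

[1] R. Bruno and U. Vaccaro, Constrained maximum entropy contiguous aggregations, arXiv:2608.25533, 2026.

[2] R. Bruno and U. Vaccaro, NP-hardness and approximation algorithms for constrained entropy maximization, *IEEE Trans. Inf. Theory*, vol. 72, pp. 832–843, 2026.

[3] M. R. Ebrahimi, J. Chen, and A. Khisti, Minimum entropy coupling with bottleneck, *NeurIPS*, 2024.

[4] F. Cicalese and U. Vaccaro, Maximum entropy interval aggregations, *ISIT*, pp. 1764–1768, 2018.

[5] D. Muresan and M. Effros, Quantization as histogram segmentation: optimal scalar quantizer design in network systems, *IEEE Trans. Inf. Theory*, vol. 54, pp. 344–366, 2008.

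[6] D. J. Strouse and D. J. Schwab, The deterministic information bottleneck, *Neural Computation*, vol. 29, pp. 1611–1630, 2017.

[7] B. K. Moon and N. A. Rosenberg, Integer sequences for diversity statistics, *J. Integer Seq.*, vol. 29, Article 26.1.5, 2026.

[8] R. Salem, *Algebraic Numbers and Fourier Analysis*, Heath, 1963.

[9] E. Bombieri and J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.*, vol. 59, pp. 337–357, 1989.

[10] T. S. Han and M. Hoshi, Interval algorithm for random number generation, *IEEE Trans. Inf. Theory*, vol. 43, pp. 599–611, 1997.

[11] A. Blum, A. Kalai, and H. Wasserman, Noise-tolerant learning, the parity problem, and the statistical query model, *J. ACM*, vol. 50, pp. 506–519, 2003.

[12] D. Wagner, A generalized birthday problem, *CRYPTO*, 2002.

[13] N. Karmarkar and R. M. Karp, The differencing method of set partitioning, Tech. Rep. UCB/CSD 82/113, University of California, Berkeley, 1982.

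[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] T. M. Apostol, *Introduction to Analytic Number Theory*, Springer, 1976, Ch. 14.
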